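\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the minimal number of sensors for regional gradient observability of time fractional diffusion with an unknown residual}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many sensors are saved when the initial gradient of a time fractional diffusion is wanted only in a subregion. The outputs are exact, and the reconstruction error must be at most a constant times the unknown residual gradient outside the subregion. We treat symmetric Dirichlet operators in divergence form with Lipschitz coefficients, and open non-dense subregions with boundary of measure zero. The multiplicity of an eigenvalue is replaced by a regional multiplicity, which is the gradient energy that the eigenspace carries in the subregion. We show that the number of sensors is at least the upper mean of the regional multiplicities. If the ordinary multiplicities are bounded, we show that the upper limit of the regional multiplicities, rounded up and increased by one, is a sufficient number of zone sensors distributed over the domain. The construction rests on a selection theorem of Kadison--Singer type that loses at most one vector in each block. Finally, we find that no finite number of sensors suffices on the square, that one sensor suffices for a concentric part of the unit disc when its radius is below $1/2$ but not when it is above, and that the two bounds agree to within one sensor for angular subregions of generic products of discs.
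\end{abstract}

\section{Introduction}

To recover the initial state of a diffusion on the whole domain $\Omega$, one needs $\sup_j r_j$ sensors, where $r_j$ are the multiplicities of the eigenvalues \citep{EP}. Regional gradient observability asks only for the initial gradient in a subregion $\omega$. It was studied for normal diffusion by \citet{ZB}, for Riemann--Liouville time fractional diffusion by \citet{GCK}, and for the Caputo derivative by \citet{ZET}. One motivation given by \citet{GCK} is that a subregion should require fewer sensors. Their criterion does not say how many fewer. Its only explicit count, stated in dimension one and repeated in \citet[Corollary 17]{ZET}, is again $\sup_j r_j$. Moreover, these reconstructions work with gradients whose residual part, the part outside $\omega$, is zero.

The residual is unknown and will seldom vanish exactly. We therefore study the least number $p(\omega)$ of sensors whose exact outputs determine the initial gradient in $\omega$ up to a constant times the norm of the residual. Let $r_j(\omega)\in[0,r_j]$ be the total energy in $\omega$ of an energy-orthonormal basis of the $j$th eigenspace. Under the assumptions of Section~\ref{s:form}, we prove that
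\begin{equation}\label{e:main}
\limsup_{J\to\infty}\frac1J\sum_{j\le J}r_j(\omega)\ \le\ p(\omega)\ \le\ \Big\lceil\limsup_{j\to\infty}r_j(\omega)\Big\rceil+1 .
\end{equation}
The lower bound holds for all admitted sensors. The upper bound assumes $\sup_jr_j<\infty$ and uses zone sensors whose support is $\Omega$. Under the same assumption, a variational formula gives $p(\omega)$ to within one sensor even when the two limits in \eqref{e:main} differ. We know of no earlier estimate of $p(\omega)$ other than $p(\omega)\le\sup_jr_j$.

The lower bound follows the idea of the density theorem of \citet{Lan}. The upper bound leads to a restricted invertibility problem with a budget in every block. A matrix $0\le T\le I$ has diagonal blocks of size $r$ and trace at most $\tau$, and we must delete $p$ indices from each block so that the rest has norm bounded away from $1$. We use the interlacing families and the multivariate barrier of \citet{MSS1,MSS2}. Selection from prescribed blocks was developed by \citet{BL} and \citet{Bow}. \citet{BV1,BV2} obtain frames and Riesz sequences near the critical density, where the sharp count is an asymptotic average.

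Two results are closest to ours. For $p=r-1$, the paving argument of \citet{LR} works when $\tau<p^2/(p+1)$. \citet{CL} allow general cardinalities. In our notation, the estimate behind their Theorem~1.3 for $r-p\ge2$ is positive when $\sqrt{r-p}+\sqrt\tau<\sqrt r$, that is, when $p>2\sqrt{r\tau}-\tau$. This requirement grows with $r$. We show that $\tau<p^2/(p+1)$ suffices for blocks of every size. Thus $p=\lceil\tau\rceil+1$ is always enough, whereas $p\le\tau$ is not enough in general.

Section~\ref{s:form} sets up the problem. The lower bound is proved in Section~\ref{s:low}, and the sensors are constructed in Section~\ref{s:up}. Section~\ref{s:app} treats the square, the disc and products of discs.

\section{Problem formulation and preliminaries}\label{s:form}

We first describe the system, then define the required property of the sensors and collect the known results that we use.

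\subsection{Problem formulation}

Let $\Omega\subset\R^n$ be a bounded connected Lipschitz domain. Let $A=\mathrm{div}(a\nabla\,\cdot\,)$ with the Dirichlet condition, where $a(x)$ is a real symmetric, Lipschitz and uniformly positive definite matrix. For $0<\alpha\le1$ and $b>0$, consider
\begin{equation}\label{e:sys}
{}_0D_t^\alpha y(t)=Ay(t),\qquad \lim_{t\to0^+}{}_0I_t^{1-\alpha}y(t)=y_0,\qquad z(t)=Cy(t),\qquad 0<t<b,
\end{equation}
with the Riemann--Liouville derivative and integral. The unknown $y_0$ lies in $V=H_0^1(\Omega)$. A suite of $p$ sensors is a continuous linear map $C=(C_1,\dots,C_p):D(A)\to\R^p$. This covers zone sensors $C_iy=(y,f_i)$, where $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)$. For $n\le3$ it also covers pointwise and filament sensors.

Let $0<\lambda_1<\lambda_2<\cdots$ be the distinct eigenvalues of $-A$. The eigenspace $E_j$ has an $L^2$-orthonormal basis $\xi_{j1},\dots,\xi_{jr_j}$ and spectral projection $P_j$. The mild solution of \eqref{e:sys} is \citep{GCK}
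\[
y(t)=\sum_j t^{\alpha-1}E_{\alpha,\alpha}(-\lambda_jt^\alpha)P_jy_0,
\]
where $E_{\alpha,\alpha}$ is the Mittag-Leffler function. We write $G_j$ for the $p\times r_j$ matrix $(C_i\xi_{jk})$.

Throughout, a \emph{subregion} is a nonempty open set $\omega\subset\Omega$ such that $\partial\omega$ has measure zero and $\omega'=\Omega\setminus\overline\omega$ is nonempty. For $O\subseteq\Omega$ put
\[
|u|_O^2=\int_O a\nabla u\cdot\nabla u\,dx,\qquad \mathrm{vol}(O)=\int_O(\det a)^{-1/2}dx,\qquad
\theta(\omega)=\frac{\mathrm{vol}(\omega)}{\mathrm{vol}(\Omega)} .
\]
We give $V$ the norm $\|u\|=|u|_\Omega$ and the associated inner product $\langle\cdot,\cdot\rangle$. The $P_j$ are orthogonal projections in $V$ too. The residual is measured by the self-adjoint operator $M$ on $V$ with $\langle Mu,u\rangle=|u|_{\omega'}^2$. Note that $0\le M\le I$.

\subsection{Definitions and characterizations}

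\begin{defn}\label{d:stable}
A suite of sensors is \emph{stably gradient $\omega$-strategic} if there are a map $\mathcal R$ from outputs to $(L^2(\omega))^n$ and a constant $K_0$ such that
\begin{equation}\label{e:stable}
\|\mathcal Rz-\nabla y_0\|_{L^2(\omega)}\le K_0\|\nabla y_0\|_{L^2(\Omega\setminus\omega)}\qquad\text{for all }y_0\in V.
\end{equation}
The least size of such a suite is denoted by $p(\omega)$, with $p(\omega)=\infty$ if there is none.
\end{defn}

\begin{defn}
The \emph{regional multiplicity} of $\lambda_j$ is
\[
r_j(\omega)=\tr P_j(I-M)=\frac1{\lambda_j}\sum_{k=1}^{r_j}|\xi_{jk}|_\omega^2 .
\]
We set $r_{\rm av}(\omega)=\limsup_JJ^{-1}\sum_{j\le J}r_j(\omega)$ and $r_\infty(\omega)=\limsup_jr_j(\omega)$.
\end{defn}

Call $u\in V$ \emph{invisible} if its output is zero, and let $\mathcal N$ be the space of invisible states. The next lemma uses a standard argument \citep[cf.][]{SY}.

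\begin{lem}\label{l:inv}
$\mathcal N=\{u\in V: CP_ju=0\text{ for all }j\}$.
\end{lem}

\begin{proof}
Put $c_j=CP_ju$, so that $z(t)=\sum_jt^{\alpha-1}E_{\alpha,\alpha}(-\lambda_jt^\alpha)c_j$. Since $CA^{-1}$ is bounded on $L^2(\Omega)$, the Cauchy--Schwarz inequality gives $\sum_j|c_j|/\lambda_j<\infty$. In a sector around the positive axis, $E_{\alpha,\alpha}(-w)=O((1+|w|)^{-1})$ \citep{Pod}. Hence $z$ is analytic for $t>0$. If $z$ vanishes on $(0,b)$, it vanishes on $(0,\infty)$. The scalar kernels are nonnegative, so the Laplace transform can be taken term by term. This gives $\sum_jc_j/(s^\alpha+\lambda_j)=0$ for $s>0$. The meromorphic function $\sum_jc_j/(w+\lambda_j)$ is then zero, and so are its residues $c_j$. The converse is clear.
\end{proof}

The following equivalence is the analogue of the link between instance optimality and the null space property in compressed sensing \citep{CDD}.

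\begin{prop}\label{p:null}
A suite is stably gradient $\omega$-strategic if and only if, for some $c>0$,
\begin{equation}\label{e:null}
|u|_{\omega'}^2\ge c\|u\|^2\qquad\text{for all }u\in\mathcal N .
\end{equation}
\end{prop}

\begin{proof}
Taking $y_0=0$ in \eqref{e:stable} gives $\mathcal R0=0$. Taking $y_0\in\mathcal N$ then gives \eqref{e:null}. Conversely, assume \eqref{e:null}. The states with the same output as $y_0$ form the closed affine space $y_0+\mathcal N$, on which $|\cdot|_{\omega'}^2$ has a unique minimizer $\hat y$. Set $\mathcal Rz=\nabla\hat y|_\omega$. Then
$\sqrt c\,\|\hat y-y_0\|\le|\hat y-y_0|_{\omega'}\le2|y_0|_{\omega'}$, which implies \eqref{e:stable}.
\end{proof}

\begin{rem}
1) By Lemma~\ref{l:inv}, $p(\omega)$ does not depend on $\alpha$ or $b$.

2) When the residual is zero, \eqref{e:stable} gives exact reconstruction, which is the goal in \citet[Section 4]{GCK}. If exact reconstruction were demanded for every residual, nothing could be saved. Indeed, $\rank G_j<r_j$ produces an invisible eigenfunction, and by unique continuation its gradient does not vanish on $\omega$.

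3) Stability refers here to the residual. We make no claim about measurement noise.
\end{rem}

\subsection{Auxiliary lemmas}

\begin{lem}[Weyl's law; \citealp{BS}]\label{l:weyl}
For an open set $O\subseteq\Omega$ with boundary of measure zero, the number of Dirichlet eigenvalues of $-A$ on $O$ below $\Lambda$ is $(\gamma_n\mathrm{vol}(O)+o(1))\Lambda^{n/2}$, where $\gamma_n>0$ depends only on $n$.
\end{lem}

\begin{lem}\label{l:ucp}
If $u$ is a finite sum of eigenfunctions and $|u|_{\omega'}=0$, then $u=0$.
\end{lem}

\begin{proof}
We have $A^ku=0$ on $\omega'$ for all $k\ge1$. By the Vandermonde determinant, each $P_ju$ vanishes on $\omega'$. By unique continuation for Lipschitz coefficients \citep[Section 17.2]{Hor}, it vanishes on $\Omega$.
\end{proof}

A real polynomial is \emph{stable} if it has no zero whose coordinates all have positive imaginary part.

\begin{lem}[{\citealp{MSS1,MSS2}; see also \citealp[Section 2]{LR}}]\label{l:mss}
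\leavevmode
\begin{enumerate}
\item[(i)] For a real symmetric matrix $X$, the polynomial $\det(X+\mathrm{diag}(y))$ is stable.
\item[(ii)] Unless the result is zero, stability is preserved by identifying variables, by giving real values to some variables, and by applying $\sum_iw_i\partial_i$ with $w_i\ge0$.
\item[(iii)] Suppose that finitely many univariate polynomials have the same positive degree and positive leading coefficients, and that all their convex combinations are real-rooted. Then one of them has largest root at most that of their sum.
\end{enumerate}
\end{lem}

\section{A lower bound for regional strategic sensors}\label{s:low}

This section shows that the sensors must see at least the proportion $\theta(\omega)$ of all modes. Put $N_J=r_1+\dots+r_J$.

\begin{thm}\label{t:low}
Let $\omega$ be a subregion. Every stably gradient $\omega$-strategic suite satisfies
\begin{equation}\label{e:dens}
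\liminf_{J\to\infty}\frac1{N_J}\sum_{j\le J}\rank G_j\ge\theta(\omega).
\end{equation}
Moreover, $p(\omega)\ge r_{\rm av}(\omega)=\theta(\omega)\limsup_JN_J/J$.
\end{thm}

\begin{proof}
Write $\theta=\theta(\omega)$, $N=N_J$ and $P=P_1+\dots+P_J$. List the eigenvalues of $-A$ with multiplicity as $\nu_1\le\nu_2\le\cdots$, with $L^2$-orthonormal eigenfunctions $\psi_l$. List the Dirichlet eigenvalues of $\omega$ and $\omega'$ together as $\mu_1\le\mu_2\le\cdots$. Their $L^2$-orthonormal eigenfunctions $u_i$ lie in $H_0^1(\omega)$ or $H_0^1(\omega')$ and are extended by zero. By Lemma~\ref{l:weyl}, both $\nu_i$ and $\mu_i$ are asymptotic to $\gamma i^{2/n}$ with the same $\gamma>0$, and $(\theta+o(1))N$ of the functions $u_1,\dots,u_N$ belong to $H_0^1(\omega)$.

The functions $v_i=u_i/\sqrt{\mu_i}$ are orthonormal in $V$. We claim that
\begin{equation}\label{e:leak}
\delta_N:=\sum_{i\le N}\|(I-P)v_i\|^2=o(N).
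\end{equation}
Put $b_l=\sum_{i\le N}(u_i,\psi_l)^2\in[0,1]$. Then $\sum_lb_l=N$ and $\sum_l\nu_lb_l=\sum_{i\le N}\mu_i$. Therefore
\[
\sum_{l\le N}(\nu_N-\nu_l)(1-b_l)+\sum_{l>N}(\nu_l-\nu_N)b_l=\sum_{i\le N}(\mu_i-\nu_i)=o(N\nu_N).
\]
All terms on the left are nonnegative. For $l\le(1-\varepsilon)N$ and large $N$ we have $\nu_N-\nu_l\ge c_\varepsilon\nu_N$ with $c_\varepsilon>0$. Since $\varepsilon$ is arbitrary, $\sum_{l>N}b_l=\sum_{l\le N}(1-b_l)=o(N)$. It follows that
\[
\sum_{i\le N}\mu_i\|(I-P)v_i\|^2=\sum_{l>N}\nu_lb_l=o(N\nu_N).
\]
The indices $i\le\varepsilon N$ contribute at most $\varepsilon N$ to $\delta_N$, and $\mu_i/\nu_N$ is bounded below for the others. This proves \eqref{e:leak}.

Let $U$ and $U'$ be the spans of those $v_i$, $i\le N$, that come from $\omega$ and $\omega'$ respectively. Let $U_0=\{u\in U:CP_ju=0\text{ for }j\le J\}$. If $u\in U_0$ is a unit vector, then $Pu\in\mathcal N$ and $u=0$ on $\omega'$. So \eqref{e:null} gives
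\[
c\big(1-\|(I-P)u\|^2\big)\le|Pu|_{\omega'}^2=|(I-P)u|_{\omega'}^2\le\|(I-P)u\|^2 .
\]
Summing over an orthonormal basis of $U_0$ yields $\dim U_0\le(1+1/c)\delta_N=o(N)$. Since $\dim U-\dim U_0\le\sum_{j\le J}\rank G_j$, we obtain \eqref{e:dens}. As $\rank G_j\le p$, it follows that $p\ge\theta\limsup_JN_J/J$.

Finally, $M=0$ on $U$ and $M=I$ on $U'$. Hence $I-M$ dominates the orthogonal projection onto $U$, and $M$ dominates the one onto $U'$. Thus $\tr P(I-M)\ge\dim U-\delta_N$ and $\tr PM\ge\dim U'-\delta_N$. These two traces add up to $N$, so $\sum_{j\le J}r_j(\omega)=(\theta+o(1))N$. This gives the formula for $r_{\rm av}(\omega)$.
\end{proof}

\section{An approach for the construction of sensors}\label{s:up}

We first prove the selection theorem for matrices and then turn it into sensors. For an integer $p\ge1$ put
\[
\kappa_p=\frac{p^2}{p+1}=p-1+\frac1{p+1}.
\]

\subsection{A selection theorem}

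For $u_k\le1$ the next lemma is part of the description by \citet{Dar} of the mode of a sum of Bernoulli variables. We must also allow $u_k>1$. The proof uses the extremal argument of \citet{Hoe}.

\begin{lem}\label{l:coef}
Let $u_1,\dots,u_d\ge0$ with $\sum_ku_k\le\kappa_p$, and write $\prod_k(1-u_k+u_ks)=\sum_l\pi_ls^l$. Then $\pi_l\ge0$ for all $l\ge p$, and $\pi_{p-1}\ge\pi_p$.
\end{lem}

\begin{proof}
Each of $\pi_l$ and $\pi_{p-1}-\pi_p$ is symmetric in $u$ and affine in each coordinate. Minimize one of them on the simplex $u\ge0$, $\sum u_k=\sigma\le\kappa_p$, and take a minimizer with the fewest nonzero coordinates. Suppose that two nonzero coordinates, say $u_1$ and $u_2$, differ. With $u_1+u_2$ and the other coordinates fixed, the function is a constant plus $\beta u_1u_2$. Minimality forces $\beta=0$, so we can move to $u_1=0$, a contradiction.

Hence $k$ coordinates have a common value $v>0$, the others vanish, and $\sum_l\pi_ls^l=(1-v+vs)^k$. If $k<p$, then $\pi_l=0$ for $l\ge p$ and $\pi_{p-1}\ge0$. If $k\ge p$, then $v=\sigma/k<1$, so all $\pi_l\ge0$. In that case $(k+1)v\le(1+1/p)\sigma\le p$, and therefore
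\[
\frac{\pi_p}{\pi_{p-1}}=\frac{(k-p+1)v}{p(1-v)}\le1 .\qedhere
\]
\end{proof}

Call a stable polynomial $q(x_1,\dots,x_m)$ \emph{admissible} if it contains a monomial $x_1^{d_1}\cdots x_m^{d_m}$ with positive coefficient which is divisible by all its other monomials. If $d_j\ge1$, then $\partial_jq$ is admissible too. Let $\one=(1,\dots,1)$ and let $e_j$ be the coordinate vectors. We say that $x\in\R^m$ is \emph{above} $q$ if $q(x+s\one)>0$ for all $s\ge0$. The barrier functions are $\Phi_q^i=\partial_iq/q$. The following facts are of a standard kind, and we prove them in the form needed.

\begin{lem}\label{l:above}
Let $q$ be admissible and let $x$ be above $q$.
\begin{enumerate}
\item[(a)] If $q$ has no zero on the segment from $x$ to $x'$, then $x'$ is above $q$. Every point $x+w$ with $w\ge0$ is above $q$.
\item[(b)] If $d_j\ge1$, then $x$ is above $\partial_jq$.
\item[(c)] The polynomial $g(s)=q(x+se_j)$ equals $g(0)\prod_k(1+s/a_k)$ with all $a_k>0$. Put $g_k(s)=g(s)/(1+s/a_k)$. For each $i$ there are $\beta\in\R$ and $w_k\ge0$ such that
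\[
\partial_iq(x+se_j)=\beta g(s)+\sum_kw_kg_k(s).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $y\in\R^m$ and $w$ with positive entries, $s\mapsto q(y+sw)$ is real-rooted of degree $\sum d_j$. Its roots depend continuously on $(y,w)$, and none of them crosses $0$ as long as $q(y)\ne0$. Moving $y$ with $w=\one$ gives the first assertion. Next, $y=x-\varepsilon\one$ is above $q$ for small $\varepsilon>0$. Moving $w$ with this $y$ fixed shows that $q(y+w)>0$ whenever $w$ has positive entries. This gives the second assertion.

For (b) and (c) we use two facts. First, factoring $q$ in its $i$th variable shows that $\operatorname{Im}\Phi_q^i\le0$ when all coordinates lie in the upper half-plane. Second, a real rational function with nonpositive imaginary part in the upper half-plane has the form
\begin{equation}\label{e:nev}
\beta-\gamma s+\sum_k\frac{w_k}{s-s_k},\qquad \gamma,w_k\ge0,\quad \beta,s_k\in\R .
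\end{equation}

(b) The function $s\mapsto\Phi_q^j(x+s\one)$ has the form \eqref{e:nev}. It is not identically zero, it vanishes at infinity, and its poles are negative. Hence it is positive for $s\ge0$.

(c) The polynomial $g$ is real-rooted by Lemma~\ref{l:mss}(ii), and its roots are negative by (a). By continuity, $s\mapsto\Phi_q^i(x+se_j)$ has nonpositive imaginary part in the upper half-plane. So it has the form \eqref{e:nev}, with poles among the $-a_k$. It is nonnegative for $s\ge0$ by (a) and (b), whence $\gamma=0$. Multiply by $g$ and rescale the $w_k$.
\end{proof}

The next lemma is the main step. The case $d_j=p+1$ is the one treated by \citet{LR}.

\begin{lem}\label{l:bar}
Let $q$ be admissible with $d_j\ge p$, let $x$ be above $q$, and let $\delta>0$ satisfy $\delta\,\Phi_q^j(x)<\kappa_p$. Then $x-\delta e_j$ is above $\partial_j^pq$, and
\[
\Phi^i_{\partial_j^pq}(x-\delta e_j)\le\Phi_q^i(x)\qquad\text{for all }i .
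\]
\end{lem}

\begin{proof}
Use the notation of Lemma~\ref{l:above}(c) and put $u_k=\delta/a_k$. Then $\sum u_k=\delta\Phi_q^j(x)<\kappa_p$ and
\[
g(-\delta+\delta s)=g(0)\prod_k(1-u_k+u_ks)=g(0)\sum_l\pi_ls^l .
\]
The same holds with a slightly larger $\delta'$ in place of $\delta$. By Lemma~\ref{l:coef}, all Taylor coefficients of $g^{(p)}$ at $-\delta'$ are then nonnegative. By Lemma~\ref{l:above}(b), $x$ is above $\partial_j^pq$, so $g^{(p)}(0)>0$. Thus $g^{(p)}>0$ on $[-\delta,0]$, and $x-\delta e_j$ is above $\partial_j^pq$ by Lemma~\ref{l:above}(a).

Let $\pi_{l,k}$ be the coefficients of the product with the $k$th factor omitted. Lemma~\ref{l:coef} gives
\[
\pi_p=\pi_{p,k}+u_k(\pi_{p-1,k}-\pi_{p,k})\ge\pi_{p,k},
\]
that is, $g_k^{(p)}(-\delta)\le g^{(p)}(-\delta)$. Differentiating the identity of Lemma~\ref{l:above}(c) $p$ times, we get
\[
\partial_i\partial_j^pq(x-\delta e_j)\le\Big(\beta+\sum_kw_k\Big)g^{(p)}(-\delta)=\Phi_q^i(x)\,\partial_j^pq(x-\delta e_j).\qedhere
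\]
\end{proof}

In the next two statements $\{1,\dots,N\}$ is partitioned into blocks $B_1,\dots,B_m$ with coordinate projections $Q_1,\dots,Q_m$. A set $S$ is a \emph{$p$-selection} if it is obtained by deleting $\min(p,|B_j|)$ indices from each $B_j$. The principal submatrix of $X$ on $S$ is $X_S$. We will use the Schur complement inequality
\begin{equation}\label{e:schur}
(X_S)^{-1}\le(X^{-1})_S ,
\end{equation}
which holds for compressions of every positive invertible operator.

\begin{prop}\label{p:sel}
Let $X$ be a real positive semidefinite matrix and let $c>0$. If
\[
(1+c)\tr Q_j(X+I)^{-1}<\kappa_p\qquad\text{for all }j,
\]
then $X_S\ge cI$ for some $p$-selection $S$.
\end{prop}

\begin{proof}
Delete all blocks of size at most $p$. By \eqref{e:schur} the hypothesis persists, so we may assume that $|B_j|>p$ for all $j$. The polynomial $q(x)=\det(X+\sum_jx_jQ_j)$ is admissible with $d_j=|B_j|$. The point $\one$ is above it, and $\Phi_q^j(\one)=\tr Q_j(X+I)^{-1}$. Apply Lemma~\ref{l:bar} with $\delta=1+c$ for $j=1,\dots,m$ in turn. This is allowed because no barrier increases. We conclude that $-c\one$ is above $\partial_1^p\cdots\partial_m^pq$.

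Let $F(y)=\det(X+\mathrm{diag}(y))$ and $D_j=\sum_{i\in B_j}\partial/\partial y_i$. We have shown that all roots of $s\mapsto(D_1^p\cdots D_m^pF)(s\one)$ are less than $-c$. We now replace the $pm$ factors $D_j$, one at a time, by single derivatives $\partial/\partial y_i$ with $i\in B_j$.

At a given stage the polynomial is $(D_jH)(s\one)=\sum_{i\in B_j}(\partial_iH)(s\one)$, where $H$ is $F$ with all the other factors applied. Each summand is a nonnegative combination of monic polynomials $\det(X_S+sI)$ of degree $N-pm$. Discard the summands that vanish identically. By Lemma~\ref{l:mss}(ii), all convex combinations of the others are real-rooted. By Lemma~\ref{l:mss}(iii), one of them has all its roots less than $-c$, and we keep that one.

At the end the polynomial is nonzero. As $F$ is affine in each variable, the chosen indices are distinct. So the polynomial is $\det(X_S+sI)$ for a $p$-selection $S$, and $X_S\ge cI$.
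\end{proof}

\begin{thm}\label{t:sel}
Let $T$ be a real symmetric matrix with $0\le T\le I$. Suppose that $|B_j|\le r$ and $\tr Q_jT\le\tau$ for all $j$, where $0<\tau<\kappa_p$. Then some $p$-selection $S$ satisfies
\[
T_S\le\Big(1-\frac{(\sqrt{\kappa_p}-\sqrt\tau)^2}{r}\Big)I .
\]
In particular, this applies with $p=\lceil\tau\rceil+1$.
\end{thm}

\begin{proof}
For $h>0$, convexity of $s\mapsto(1-s+h)^{-1}$ on $[0,1]$ gives
\begin{equation}\label{e:conv}
h(I-T+hI)^{-1}\le T+hI .
\end{equation}
Take $0<c<(\sqrt{\kappa_p}-\sqrt\tau)^2/r$, $h=\sqrt{c\tau/r}$ and $X=(I-T)/h$. Then
\[
(1+c/h)\tr Q_j(X+I)^{-1}\le(1+c/h)(\tau+rh)=(\sqrt\tau+\sqrt{cr})^2<\kappa_p .
\]
Proposition~\ref{p:sel} gives a $p$-selection with $(I-T)_S\ge cI$. There are finitely many selections, so we can let $c$ tend to its upper limit.
\end{proof}

\begin{rem}
No such theorem holds with $\tau=p<r$. Take $m$ blocks of size $r$ and an orthogonal projection $\Pi$ of rank $pm+1$ with constant diagonal, which exists by the Schur--Horn theorem. The matrix $T=\frac{pm}{pm+1}\Pi$ has block traces $p$. Every subspace of codimension $pm$ contains a nonzero vector of the range of $\Pi$, so $\|T_S\|=pm/(pm+1)\to1$. For an integer $\tau<r$, the number $p=\tau+1$ in Theorem~\ref{t:sel} is therefore the least possible.
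\end{rem}

\subsection{The sensors}

We return to the space $V$. A \emph{weight} is a bounded positive invertible operator $Z$ on $V$ that commutes with every $P_j$. Define
\begin{equation}\label{e:tau}
\tau(\omega)=\inf_Z\ \sup_j\ \tr\big(P_jZ(M+Z)^{-1}\big),
\end{equation}
where the infimum is over all weights. The next lemma shows that finitely many large regional multiplicities do no harm.

\begin{lem}\label{l:weights}
If $r=\sup_jr_j<\infty$, then $\tau(\omega)\le r_\infty(\omega)$.
\end{lem}

\begin{proof}
Fix $r_\infty(\omega)<\tau_1<\tau_2$. For a sequence $h=(h_j)$ bounded above and away from zero, put
\[
Z_h=\sum_jh_jP_j,\qquad \ell_j(h)=h_j\tr P_j(M+Z_h)^{-1}.
\]
Then $\ell_j\le r$, and $\ell_j$ is nonincreasing in $h_i$ for $i\ne j$. By \eqref{e:conv} there are $\eta>0$ and $J_0$ such that the constant sequence $\eta$ satisfies $\ell_j(\eta)\le r_j(\omega)+r\eta\le\tau_1$ for $j>J_0$.

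For a finite nonempty set $F$ of indices let $E_F=\bigoplus_{j\in F}E_j$. Define the self-adjoint operator $M_F$ on $E_F$ by
\[
\langle M_Fu,u\rangle=\min_{v\perp E_F}\big(|u+v|_{\omega'}^2+\eta\|v\|^2\big).
\]
The minimum is attained, so $M_F$ is positive definite by Lemma~\ref{l:ucp}. Suppose that $0<h_j\le\eta$ on $F$ and $h_j=\eta$ off $F$. By the Schur complement formula, the compression of $(M+Z_h)^{-1}$ to $E_F$ is $(M_F+Z_h)^{-1}$. Consequently
\begin{gather}
\ell_j(h)\le h_j\tr M_F^{-1}\qquad(j\in F),\label{e:w1}\\
\sum_{j\in F}\ell_j(h)=\dim E_F-\tr M_F(M_F+Z_h)^{-1}\le\sum_{j\in F}\ell_j(\eta)\le\tau_1|F|+rJ_0 .\label{e:w2}
\end{gather}

Let $\mathcal H_J$ be the set of $h$ such that $0<h_j\le\eta$ and $\ell_j(h)\le\tau_2$ for $j\le J$, while $h_j=\eta$ for $j>J$. It is nonempty by \eqref{e:w1}. By monotonicity it is closed under coordinatewise maxima, so by continuity it has a greatest element $h^J$.

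Put $F_J=\{j:h_j^J<\eta\}$. For $j\in F_J$ we have $\ell_j(h^J)=\tau_2$, since otherwise $h_j^J$ could be increased. Hence \eqref{e:w2} gives $|F_J|\le rJ_0/(\tau_2-\tau_1)$. Raising coordinate $J+1$ of $h^{J+1}$ to $\eta$ gives an element of $\mathcal H_J$, so $h^{J+1}\le h^J$. The sets $F_J$ thus increase, and they equal a fixed finite set $F$ for large $J$.

By \eqref{e:w1}, $h_j^J\ge\tau_2/\tr M_F^{-1}$ for $j\in F$. So $h^J$ converges uniformly to a sequence $h$ bounded away from zero, and $\ell_j(h)\le\tau_2$ for all $j$. Therefore $\tau(\omega)\le\tau_2$.
\end{proof}

\begin{thm}\label{t:up}
Let $\omega$ be a subregion and suppose that $r=\sup_jr_j<\infty$. If $\kappa_p>\tau(\omega)$, and in particular if $\kappa_p>r_\infty(\omega)$, then there is a stably gradient $\omega$-strategic suite of $p$ zone sensors $(\Omega,f_i)$. Moreover,
\[
\lceil\tau(\omega)\rceil\le p(\omega)\le\lceil\tau(\omega)\rceil+1\le\lceil r_\infty(\omega)\rceil+1 .
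\]
\end{thm}

\begin{proof}
Choose a weight $Z$ for which the supremum in \eqref{e:tau} is less than $\kappa_p$, and put $X=Z^{-1/2}MZ^{-1/2}$. Then $\tr P_j(X+I)^{-1}=\tr P_jZ(M+Z)^{-1}$. So there is $c>0$ with $(1+c)\tr P_j(X+I)^{-1}<\kappa_p$ for all $j$.

Use the orthonormal basis $\xi_{jk}/\sqrt{\lambda_j}$ of $V$. By \eqref{e:schur}, Proposition~\ref{p:sel} applies to the compression of $X$ to $E_1\oplus\dots\oplus E_J$, with the same $c$ for every $J$. Each block has finitely many subsets. A diagonal argument therefore gives subspaces $W_j'\subseteq E_j$ of codimension at most $p$ such that $\langle Xv,v\rangle\ge c\|v\|^2$ on their closed span. Put $W_j=Z^{-1/2}W_j'\subseteq E_j$. On the closed span of the $W_j$ we have
\[
|u|_{\omega'}^2\ge c\langle Zu,u\rangle\ge c\|Z^{-1}\|^{-1}\|u\|^2 .
\]
Choose $\phi_{1j},\dots,\phi_{pj}$ of $L^2$ norm at most one that span the orthogonal complement of $W_j$ in $E_j$, and set
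\[
f_i=\sum_je^{-\lambda_j}\phi_{ij},\qquad i=1,\dots,p .
\]
These series converge in $L^2(\Omega)$ by Lemma~\ref{l:weyl}. By Lemma~\ref{l:inv}, $u$ is invisible exactly when $P_ju\in W_j$ for all $j$. So \eqref{e:null} holds, and the suite is stably gradient $\omega$-strategic. Since $\kappa_p>p-1$, we may take $p=\lceil\tau(\omega)\rceil+1$. The statements involving $r_\infty(\omega)$ follow from Lemma~\ref{l:weights}.

It remains to show that any stably gradient $\omega$-strategic suite has $p\ge\tau(\omega)$. Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. By Lemma~\ref{l:inv} it commutes with each $P_j$, and $P_j\Pi$ has rank at most $p$. By \eqref{e:null},
\[
\|u\|\le\|\Pi u\|+c^{-1/2}\big(|u|_{\omega'}+\|\Pi u\|\big),
\]
so $M+\Pi\ge c_1I$ for some $c_1>0$. For the weight $Z=\Pi+\varepsilon I$ we obtain
\[
\tr P_jZ(M+Z)^{-1}\le\tr P_j\Pi Z^{-1}+\varepsilon r/c_1\le p+\varepsilon r/c_1 .
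\]
Letting $\varepsilon\to0$ finishes the proof.
\end{proof}

\section{Applications}\label{s:app}

In this section $A=\Delta$. We write $\zeta_{mk}$ for the $k$th positive zero of the Bessel function $J_m$, $m\ge0$. These numbers are pairwise distinct by Siegel's theorem. For $m\ge1$ they satisfy $\zeta_{m1}>\pi$ and $\zeta_{m,k+1}-\zeta_{mk}>\pi$ \citep[Chapter XV]{Wat}.

\medskip\noindent\textbf{Case 1. The square}

Let $\Omega=(0,1)^2$, the domain of the applications in \citet{GCK}. Only $o(\Lambda)$ integers up to $\Lambda$ are sums of two squares \citep{ELan}. Hence $N_J/J\to\infty$, and Theorem~\ref{t:low} gives $p(\omega)=\infty$ for every subregion. Even a H\"older dependence on the residual is impossible for smooth states.

\begin{prop}
Fix a subregion $\omega$ of the square, a finite suite of sensors and an integer $s\ge1$. There is $c>0$ with the following property. For every small $\varepsilon>0$ and every reconstruction map $\mathcal R$, some $y_0\in V$ satisfies
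\[
\|y_0\|_{H^{1+s}}\le1,\qquad |y_0|_{\omega'}\le\varepsilon,\qquad
\|\mathcal Rz-\nabla y_0\|_{L^2(\omega)}\ge c\,(\log(1/\varepsilon))^{-s}.
\]
\end{prop}

\begin{proof}
Put $Y(x)=(\cos\pi x_1,\cos\pi x_2)$, fix $x^0\in\omega$, and let $g=1-|Y-Y(x^0)|^2/8\in[0,1]$. There are $\eta\in(0,1/2)$ and a closed square $Q\subset\omega$ with sides parallel to the axes such that $g\le1-2\eta$ outside $\omega$ and $g\ge1-\eta$ on $Q$. Fix a small $\gamma\in(0,1)$. For a large integer $L$ consider
\[
u=g^L\,h(Y)\sin\pi x_1\sin\pi x_2 ,
\]
where $h$ is a polynomial of degree at most $\gamma L$ in each variable. These functions form a space of dimension at least $\gamma^2L^2$. They are combinations of $\sin k\pi x_1\sin l\pi x_2$ with $k,l\le4L$, so they involve $o(L^2)$ distinct eigenvalues. By Lemma~\ref{l:inv}, some nonzero $u$ of this form is invisible.

Normalize $\max_{[-1,1]^2}|h|=1$. Chebyshev's growth bound in each variable gives $\max_{Y(Q)}|h|\ge e^{-K\gamma L}$, with $K$ depending only on $Q$. By Markov's inequality, $|h|$ exceeds half of this maximum on a part of $Y(Q)$ of area at least a constant times $L^{-4}$. Markov's inequality also gives $|\nabla h|=O(L^2)$ on $[-1,1]^2$. With Poincar\'e's inequality we get
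\[
\|u\|\ge c_1L^{-2}(1-\eta)^Le^{-K\gamma L},\qquad |u|_{\omega'}\le c_2L^2(1-2\eta)^{L}.
\]
If $\gamma$ was chosen small enough, then $|u|_{\omega'}\le e^{-c_3L}\|u\|$ for all large $L$, with $c_3>0$. Also $\|u\|_{H^{1+s}}\le c_4L^s\|u\|$. Take $L=\lceil c_3^{-1}\log(1/\varepsilon)\rceil$. The two states $\pm u/\|u\|_{H^{1+s}}$ have the same output and have residual at most $\varepsilon$. For one of them the error is at least $|u|_\omega/\|u\|_{H^{1+s}}\ge(2c_4L^s)^{-1}$.
\end{proof}

\noindent\textbf{Case 2. The disc}

Here the multiplicities are at most two, so the only question is whether one sensor is enough. For concentric subregions the threshold can be found exactly.

\begin{prop}\label{p:disc}
Let $\Omega$ be the unit disc and $\omega=\{|x|<\rho\}$. Then $p(\omega)=1$ for $0<\rho<1/2$, and $p(\omega)=2$ for $1/2<\rho<1$.
\end{prop}

\begin{proof}
Two zone sensors can give every $G_j$ rank $r_j$, so $p(\omega)\le2$. Let $\varphi$ be the polar angle. Run the proof of \eqref{e:dens} in the invariant subspace of functions $v(|x|)\cos\varphi+w(|x|)\sin\varphi$. There every eigenvalue is double. By the asymptotics of Bessel zeros and of Sturm--Liouville eigenvalues, $\nu_i\sim\mu_i\sim(\pi i/2)^2$, and the proportion of the $u_i$ that come from $\omega$ tends to $\rho$. These are the only facts from Weyl's law that the proof uses. It gives $p(\omega)\ge2\rho$, which settles the case $\rho>1/2$.

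Now let $\rho<1/2$. Denote by $\xi^c_{mk}$ and $\xi^s_{mk}$ the $L^2$-normalized multiples of $J_m(\zeta_{mk}|x|)\cos m\varphi$ and $J_m(\zeta_{mk}|x|)\sin m\varphi$. Take the single sensor
\[
f=\sum_ke^{-\zeta_{0k}^2}\xi^c_{0k}+\sum_{m\ge1}\Big(\sum_{k\text{ even}}e^{-\zeta_{mk}^2}\xi^c_{mk}+\sum_{k\text{ odd}}e^{-\zeta_{mk}^2}\xi^s_{mk}\Big).
\]
By Lemma~\ref{l:inv}, the finite sums
\[
u=\sum_{m\ge1}\Big(\sum_{k\text{ even}}c_{mk}\xi^s_{mk}+\sum_{k\text{ odd}}c_{mk}\xi^c_{mk}\Big)
\]
are dense in $\mathcal N$. Let $w(t)=\cos(t\sqrt{-\Delta})u$, which solves the wave equation. On $\partial\Omega$ we have $\partial_\nu\xi^c_{mk}=\pm\sqrt{2/\pi}\,\zeta_{mk}\cos m\varphi$, and similarly for $\xi^s_{mk}$. So each angular Fourier coefficient of $\partial_\nu w$ contains only frequencies $\pm\zeta_{mk}$ with $m$ fixed and $k$ of one parity. These frequencies are more than $2\pi$ apart.

Choose $1/2<t_0<1-\rho$. By the inequality of \citet{Ing}, $\int_{-t_0}^{t_0}|\sum a_ke^{i\sigma_kt}|^2dt\ge c(t_0)\sum|a_k|^2$ whenever the real numbers $\sigma_k$ are at least $2\pi$ apart. Summing over the angular coefficients gives
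\[
\|u\|^2=\sum_{m,k}c_{mk}^2\zeta_{mk}^2\le K_1\int_{-t_0}^{t_0}\int_{\partial\Omega}|\partial_\nu w|^2 .
\]
Let $\chi$ be smooth, equal to $0$ on $\omega$ and equal to $1$ near $\{|x|\ge1-t_0\}$. By finite speed of propagation, the right side does not change when $u$ is replaced by $\chi u$. The $L^2$ norm of the normal derivative of a Dirichlet wave over a bounded time interval is controlled by its energy norm \citep{Lio}. Hence $\|u\|\le K_2\|\chi u\|$. Finally, $\|\chi u\|\le K_3|u|_{\omega'}$ by Poincar\'e's inequality in the annulus, since $u=0$ on $\partial\Omega$. This is \eqref{e:null}.
\end{proof}

In this example $r_{\rm av}(\omega)=2\rho^2$. For $1/2<\rho<1/\sqrt2$ we thus have $p(\omega)=\lceil r_{\rm av}(\omega)\rceil+1$, so the lower bound alone does not always give the answer.

\medskip\noindent\textbf{Case 3. Products of discs}

Let $\Omega\subset\R^{2d}$ be a product of $d$ discs with radii $R_1,\dots,R_d$. Assume that the numbers $R_i^{-2}$ are linearly independent over the countable field generated by the $\zeta_{mk}^2$. This holds for almost all radii. Let $\Theta$ be any nonempty open non-dense subset of the $d$-torus with boundary of measure zero, and let $\theta$ be its normalized measure. Let $\omega$ consist of the points of $\Omega$ whose $d$ planar components are nonzero and whose vector of polar angles lies in $\Theta$.

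\begin{prop}
The whole domain requires $2^d$ sensors, while
\[
\lceil2^d\theta\rceil\le p(\omega)\le\lceil2^d\theta\rceil+1 .
\]
If $p-1<2^d\theta<p-1+1/(p+1)$ for an integer $p$, then $p(\omega)=p$. In particular, $p(\omega)$ takes every value $1,\dots,2^d$.
\end{prop}

\begin{proof}
The eigenvalues $\sum_i\zeta_{m_ik_i}^2/R_i^2$ are distinct for distinct tuples $(m_i,k_i)_{i\le d}$. The multiplicity is $2^e$, where $e$ is the number of nonzero $m_i$, so $\sup_jr_j=2^d$. The number of tuples with eigenvalue below $\Lambda$ has order $\Lambda^d$, and $O(\Lambda^{d-1/2})$ of them have some $m_i=0$. Hence $N_J/J\to2^d$.

The function $\sum_k|\nabla\xi_{jk}|^2$ does not depend on the orthonormal basis of $E_j$, so it is invariant under rotation of each disc. Therefore $r_j(\omega)=\theta r_j$, and $r_{\rm av}(\omega)=r_\infty(\omega)=2^d\theta$. Theorems~\ref{t:low} and~\ref{t:up} now give the result.
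\end{proof}

\section{Conclusions}

We have bounded the number of sensors that regional gradient observation can save when the error has to be proportional to the residual. The whole-domain count $\sup_jr_j$ cannot be lowered below the upper mean of the regional multiplicities. For bounded multiplicities it can be lowered to their upper limit, rounded up, plus one.

Several questions remain open. We do not decide in general which of the two values in Theorem~\ref{t:up} is taken, nor the case $\rho=1/2$ of Proposition~\ref{p:disc}. Our sensors are distributed over all of $\Omega$, and sensors with small supports may have to be more numerous. It would also be useful to have error bounds that account for the residual and for measurement noise together.

\begin{thebibliography}{99}

\bibitem[Birman and Solomyak(1972)]{BS}
M.~Sh. Birman and M.~Z. Solomyak. Spectral asymptotics of nonsmooth elliptic operators I. \emph{Trans. Moscow Math. Soc.}, 27:1--52, 1972.

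\bibitem[Bownik(2024)]{Bow}
M.~Bownik. Selector form of Weaver's conjecture and frame sparsification. arXiv:2405.18235, 2024.

\bibitem[Bownik and Londner(2019)]{BL}
M.~Bownik and I.~Londner. On syndetic Riesz sequences. \emph{Israel J. Math.}, 233:113--131, 2019.

\bibitem[Bownik and van Velthoven(2024)]{BV1}
M.~Bownik and J.~T. van Velthoven. On exponential frames near the critical density. arXiv:2411.19562, 2024.

\bibitem[Bownik and van Velthoven(2026)]{BV2}
M.~Bownik and J.~T. van Velthoven. Riesz sequences near the critical density. arXiv:2609.21589, 2026.

\bibitem[Chen and Liu(2026)]{CL}
X.~Chen and B.~Liu. Explicit bounds for restricted invertibility with prescribed group cardinalities. arXiv:2610.15583, 2026.

\bibitem[Cohen et~al.(2009)]{CDD}
A.~Cohen, W.~Dahmen and R.~DeVore. Compressed sensing and best $k$-term approximation. \emph{J. Amer. Math. Soc.}, 22:211--231, 2009.

\bibitem[Darroch(1964)]{Dar}
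J.~N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 35:1317--1321, 1964.

\bibitem[El~Jai and Pritchard(1988)]{EP}
A.~El~Jai and A.~J. Pritchard. \emph{Sensors and Controls in the Analysis of Distributed Systems}. Ellis Horwood, 1988.

\bibitem[Ge et~al.(2016)]{GCK}
F.~Ge, Y.~Chen and C.~Kou. On the regional gradient observability of time fractional diffusion processes. \emph{Automatica}, 74:1--9, 2016. arXiv:1608.02371.

\bibitem[Hoeffding(1956)]{Hoe}
W.~Hoeffding. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 27:713--721, 1956.

\bibitem[H\"ormander(1985)]{Hor}
L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators III}. Springer, 1985.

\bibitem[Ingham(1936)]{Ing}
A.~E. Ingham. Some trigonometrical inequalities with applications to the theory of series. \emph{Math. Z.}, 41:367--379, 1936.

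\bibitem[E.~Landau(1908)]{ELan}
E.~Landau. \"Uber die Einteilung der positiven ganzen Zahlen in vier Klassen nach der Mindestzahl der zu ihrer additiven Zusammensetzung erforderlichen Quadrate. \emph{Arch. Math. Phys.}, 13:305--312, 1908.

\bibitem[H.~J. Landau(1967)]{Lan}
H.~J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.}, 117:37--52, 1967.

\bibitem[Leake and Ravichandran(2016)]{LR}
J.~Leake and M.~Ravichandran. Mixed determinants and the Kadison--Singer problem. arXiv:1609.04195, 2016.

\bibitem[Lions(1988)]{Lio}
J.-L. Lions. Exact controllability, stabilization and perturbations for distributed systems. \emph{SIAM Rev.}, 30:1--68, 1988.

\bibitem[Marcus et~al.(2015a)]{MSS1}
A.~W. Marcus, D.~A. Spielman and N.~Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Ann. of Math.}, 182:307--325, 2015.

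\bibitem[Marcus et~al.(2015b)]{MSS2}
A.~W. Marcus, D.~A. Spielman and N.~Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.}, 182:327--350, 2015.

\bibitem[Podlubny(1999)]{Pod}
I.~Podlubny. \emph{Fractional Differential Equations}. Academic Press, 1999.

\bibitem[Sakamoto and Yamamoto(2011)]{SY}
K.~Sakamoto and M.~Yamamoto. Initial value/boundary value problems for fractional diffusion-wave equations and applications to some inverse problems. \emph{J. Math. Anal. Appl.}, 382:426--447, 2011.

\bibitem[Watson(1944)]{Wat}
G.~N. Watson. \emph{A Treatise on the Theory of Bessel Functions}, 2nd edition. Cambridge University Press, 1944.

\bibitem[Zerrik and Bourray(2003)]{ZB}
E.~Zerrik and H.~Bourray. Gradient observability for diffusion systems. \emph{Int. J. Appl. Math. Comput. Sci.}, 13:139--150, 2003.

\bibitem[Zguaid et~al.(2023)]{ZET}
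K.~Zguaid, F.-Z. El~Alaoui and D.~F.~M. Torres. Regional gradient observability for fractional differential equations with Caputo time-fractional derivatives. \emph{Int. J. Dyn. Control}, 2023. arXiv:2301.00238.

\end{thebibliography}

\end{document}
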